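# On the Local Convergence of the Likelihood Iteration for Mixture Means

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

Let $x_1,\dots,x_N\in\mathbb R^n$ be drawn independently from one of the mixture densities

$$p(x)=\sum_{i=1}^m\alpha_i\,p_i(x),\qquad \alpha_i>0,\quad \sum_{i=1}^m\alpha_i=1,$$

where $p_i$ is normal with mean $\mu_i$ and positive-definite covariance $\Sigma_i$. We write $\theta=(\alpha,\mu,\Sigma)$ for the parameters and $\theta^o$ for their true value. A *maximum-likelihood estimate* is any local maximizer $\theta$ of

$$L=\sum_{k=1}^N\log p(x_k).$$

With $w_i=\alpha_ip_i/p$ and $N_i=\sum_k w_i(x_k)$, every such estimate solves the likelihood equations

$$N_i=N\alpha_i,\tag{1.a}$$

$$\sum_k w_i(x_k)(x_k-\mu_i)=0,\tag{1.b}$$

$$\sum_k w_i(x_k)(x_k-\mu_i)(x_k-\mu_i)^T=N_i\Sigma_i\tag{1.c}$$

for $i=1,\dots,m$.

Walker [10] studied the fixed-point iteration for the means that comes from (1.b) when $\alpha$ and $\Sigma$ are held fixed. He stated two local convergence theorems. The first concerns $m=2$ and $N\ge 2n$, and is subject to his standing assumption that the solutions of (1) being considered are maximum-likelihood estimates. The second concerns large samples, under a spectral condition on the true mixture. This note proves both.

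The iteration is now recognized as a case of the EM algorithm of Dempster, Laird and Rubin [3]. Peters and Walker [7] proved large-sample local convergence of the iteration in all the parameters. Our Section 2 specializes standard EM ideas: Louis's formula for the Hessian [6], the gradient form of the iteration given by Xu and Jordan [11], and the local analysis in [3] and Lange [5]. A single scalar second derivative takes the place of both Walker's matrix of Fréchet derivatives and his operator-norm lemma.

These ideas do not show that the Hessian in the means is nonsingular for a given finite $N$, and at this point the proof in [10] has a gap. It argues that the $N$ vectors with blocks $(p_i/p)(x_k)\,(x_k-\mu_i)$ almost surely span $\mathbb R^{mn}$ when $N\ge mn$. The argument treats the parameters as fixed, although they depend on the sample. Indeed, (1.b) says that these vectors sum to zero, so for $N=mn$ they never span.

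Our appendix gives a direct proof of nonsingularity for $m=2$ and $N\ge2n$, valid with probability 1 at all maximum-likelihood estimates at once. This is the new part of the note, and we know of no earlier complete proof of Walker's first theorem. The argument needs no induction or theory of analytic functions, but it does use one classical tool absent from [10], namely Sard's theorem. The closest results we know are the almost-sure nondegeneracy theorems of Polyanskiy and Sellke [8] and of Gupta and Mukherjee [4]. They concern the nonparametric estimate for location mixtures with known covariance, and they require larger samples. Differentiation with respect to the data, which we also use, appears in Cox's work [2] on almost-sure uniqueness.

## 2. Preliminary calculations.

Define $M=(M_1,\dots,M_m)$ by $M_i(\theta)=N_i^{-1}\sum_k w_i(x_k)x_k$. Then (1.b) reads

$$\mu=M(\alpha,\mu,\Sigma),\tag{2}$$

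and the iteration is

$$\mu^{(j+1)}=M(\alpha,\mu^{(j)},\Sigma).\tag{3}$$

It *converges locally* to $\mu$ if $\mu^{(j)}\to\mu$ for all starting values in some neighborhood of $\mu$.

Let $H$ be the Hessian of $L$ with respect to $\mu$, and let $D$ be the block-diagonal matrix with blocks $N_i\Sigma_i^{-1}$. Inequalities between symmetric matrices refer to their quadratic forms. For a direction $v=(v_1,\dots,v_m)\in\mathbb R^{mn}$, put

$$s_i(x)=v_i^T\Sigma_i^{-1}(x-\mu_i),\qquad f=\sum_i w_is_i .$$

As $\mu$ moves with velocity $v$, we have

$$(\log p_i)'=s_i,\qquad(\log p)'=f,\qquad w_i'=w_i(s_i-f),\qquad s_i'=-v_i^T\Sigma_i^{-1}v_i.$$

Hence $L'=\sum_kf(x_k)$, and one more differentiation gives

$$v^THv=\sum_k\Big(\sum_i w_is_i^2-f^2\Big)(x_k)-v^TDv.\tag{4}$$

We use (4) in two ways. The expression in large parentheses is the variance $\sum_iw_i(s_i-f)^2$, so $H\ge -D$ at every $\theta$. Also, (1.c) gives $\sum_{k,i}(w_is_i^2)(x_k)=v^TDv$, so at a solution of (1),

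$$v^THv=-\sum_kf(x_k)^2.\tag{5}$$

**Lemma 1.** *If $\theta$ satisfies (2) and $H(\theta)<0$, then (3) converges locally to $\mu$.*

**Proof.** We have $M=\mu+D^{-1}\nabla_\mu L$ identically, and $\nabla_\mu L=0$ at $\theta$. The derivative of $M$ with respect to $\mu$ at $\theta$ is therefore $I+D^{-1}H$. This matrix is self-adjoint for the inner product $u^TDv$, and its eigenvalues lie in $[0,1)$ because $-D\le H<0$. So $M$ is a contraction near its fixed point $\mu$ in the corresponding norm. ∎

## 3. Two conditions for local convergence.

We begin with Walker's first theorem, with his standing assumption written into the statement.

**Theorem 1.** *Let $m=2$ and $N\ge2n$. With probability 1, every maximum-likelihood estimate $\hat\theta$ has a neighborhood such that, for each solution $\theta=(\alpha,\mu,\Sigma)$ of (2) in it, the iteration (3) converges locally to $\mu$.*

**Proof.** The sample has a density, so Lemma 2 of the appendix shows that, with probability 1, $H<0$ at every such $\hat\theta$. By continuity $H<0$ near $\hat\theta$, and Lemma 1 applies. ∎

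The standing assumption cannot be omitted. Let $\bar x$ and $S$ be the sample mean and covariance (with divisor $N$), and take $\alpha_i=\frac12$, $\mu_i=\bar x$, $\Sigma_i=(1-\varepsilon)S$. For $\varepsilon=0$ this is a familiar solution of (1); see [1, Remark 2]. For $0<\varepsilon<1$ it still solves (2), but for $v=(u,-u)\ne0$, (4) gives

$$v^THv=\frac{\varepsilon}{1-\varepsilon}\,v^TDv>0.$$

There are thus starting values arbitrarily near $\mu$ with greater likelihood. Since an EM step never decreases $L$ [3], their iterates cannot tend to $\mu$.

For the second theorem, evaluate all quantities at $\theta^o$. Let $D^o$ be block-diagonal with blocks $\alpha_i\Sigma_i^{-1}$, and define the symmetric matrix $J\ge0$ by $v^TJv=\int f^2p\,dx$. Walker's operator $Q^o$ is $(D^o)^{-1}J$.

**Theorem 2.** *Let $m$ be arbitrary, and assume that $I-Q^o$ has spectral radius less than 1. With probability 1, for every sufficiently large $N$, there is a neighborhood of $\theta^o$ such that, for each solution $\theta$ of (2) in it, the iteration (3) converges locally to $\mu$.*

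**Proof.** The hypothesis makes $Q^o$ invertible, so $J>0$. Since $w_ip=\alpha_ip_i$, we have $\int w_ip\,dx=\alpha_i$ and $\sum_i\int w_is_i^2p\,dx=v^TD^ov$. The summands in (4) grow at most quadratically in $x_k$, so the strong law of large numbers gives $D/N\to D^o$ and $H/N\to-J$ almost surely. For large $N$, therefore, $H<0$ at $\theta^o$ and hence near it. Lemma 1 applies. ∎

## Appendix

We use two classical facts. A nonzero polynomial vanishes only on a Lebesgue-null set. Sard's theorem [9] says that, for a $C^\infty$ map from a smooth submanifold of a Euclidean space to $\mathbb R^d$, the points where the derivative is not surjective have a null image.

**Lemma 2.** *Let $m=2$ and $N\ge2n$. For almost every $X=(x_1,\dots,x_N)\in\mathbb R^{nN}$, we have $H<0$ at every local maximizer $\theta$ of $L$.*

**Proof.** Suppose that $H<0$ fails at a local maximizer $\theta$. By (5), some $v\ne0$ has $v^THv=0$ and $f(x_k)=0$ for all $k$. The Hessian of $L$ in all the parameters is negative semidefinite. Its quadratic form vanishes on the direction $v$ in the means, so it annihilates that direction. Thus the smooth function

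$$F(X,\theta,v)=v^T\nabla_\mu L=\sum_kf(x_k)$$

satisfies, at our point,

$$F=0,\qquad\nabla_vF=0,\qquad\nabla_\theta F=0.\tag{6}$$

We show that $X$ lies in a null set that does not depend on $\theta$ or $v$.

*Step 1: The two means coincide.* Put $c_k=(w_1s_1)(x_k)=-(w_2s_2)(x_k)$. By (1.b) and (1.c),

$$\sum_kc_k=0,\qquad u:=\sum_kc_kx_k=N_1v_1=-N_2v_2 .$$

In particular, $u$ and $v_1$ are nonzero.

Move $\Sigma_i^{-1}$ with an arbitrary symmetric velocity $B$. Then $\log p_i$ changes at the rate $q(x)=\text{const}-\frac12(x-\mu_i)^TB(x-\mu_i)$, and $f$ changes at the rate

$$w_i(s_i-f)\,q+w_i\,v_i^TB(x-\mu_i).$$

Sum this over the sample. The last term contributes zero by (1.b), so (6) gives $\sum_kc_kq(x_k)=0$. As $B$ is arbitrary and $\sum_kc_k=0$,

$$\sum_kc_k(x_k-\mu_i)(x_k-\mu_i)^T=0,\qquad i=1,2.\tag{7}$$

Subtracting these two equations gives $u(\mu_1-\mu_2)^T+(\mu_1-\mu_2)u^T=0$, so $\mu_1=\mu_2$. Adding the two equations (1.b) shows that the common value is $\bar x$. Write $y_k=x_k-\bar x$.

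*Step 2: The weights can be removed from (7).* The set $\{F=0,\ \nabla_XF\neq0\}$ is a smooth hypersurface in $(X,\theta,v)$-space. At any of its points satisfying (6), the $X$-component of every tangent vector is orthogonal to $\nabla_XF$. The derivative of the projection to $X$ is therefore not surjective there. By Sard's theorem, for $X$ outside a fixed null set, (6) forces $\nabla_XF=0$. This says that $\nabla f(x_k)=0$ for all $k$.

For such $X$, the function $pf=\alpha_1p_1s_1+\alpha_2p_2s_2$ has zero gradient at each $x_k$. Its derivative there in the direction $y_k$ is

$$p(x_k)\,c_k\,\big(y_k^T\Sigma_2^{-1}y_k-y_k^T\Sigma_1^{-1}y_k\big)=0 .$$

If $c_k\ne0$, it follows that $p_1/p_2$ has the same value at $x_k$ as at $\bar x$, so $w_1(x_k)=w_1(\bar x)$. If $c_k=0$, then $s_1(x_k)=0$. In both cases $c_k=w_1(\bar x)\,a^Ty_k$, where $a=\Sigma_1^{-1}v_1\ne0$. Thus (7) becomes

$$\sum_k(a^Ty_k)\,y_ky_k^T=0.\tag{8}$$

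*Step 3: Equation (8) confines $X$ to a null set if $N\ge n+2$.* Let $e_1,\dots,e_n$ be the standard basis and $e$ its sum. Multiplying (8) by $e$ shows that the matrix

$$A=\sum_k(e^Ty_k)\,y_ky_k^T$$

annihilates $a$, so $\det A=0$. But $\det A$ is a nonzero polynomial in $X$ alone. Indeed, the centered sample $e_1,\dots,e_n,e,-2e,0,\dots,0$ gives $A=I-7n\,ee^T$, whose determinant is $1-7n^2$.

*The remaining case.* Since $N\ge2n$, only $n=1$, $N=2$ is left. By Step 1 and (1.c), after an affine change of variable the sample is $\pm1$ and both components are standard normal. The normal density $\varphi_t$ with mean $t$ and variance $1-t^2$ satisfies

$$\frac{\varphi_t(\pm1)}{\varphi_0(\pm1)}=\frac{\exp\big(\pm t/(1\pm t)\big)}{\sqrt{1-t^2}}=1\pm\Big(t+\frac23t^3\Big)+\frac{t^4}{6}+O(t^5).$$

Choose arbitrarily small nonzero $t_1,t_2$ with $\sum_i\alpha_i(t_i+\frac23t_i^3)=0$. Then $\alpha_1\varphi_{t_1}+\alpha_2\varphi_{t_2}$ exceeds $\varphi_0$ at both observations, contradicting the local maximality of $\theta$. ∎
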